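# On Learning All Coarse-Grainings of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain on many states is usually consulted through a few sets of states: how often does it pass from one set to another, and how often does it do so without touching a third? Row-by-row guarantees for the transition matrix do not answer these questions. We show that the empirical chain answers all of them at once. For every irreducible $k$-state chain with expected hitting times at most $H$, a trajectory of length $O(H\log k\cdot\log^2(1/\epsilon)/\epsilon^2)$ determines the stationary distribution, and the passage rate between every two disjoint sets, to within a factor $1\pm\epsilon$. The directed rates among any three sets are determined to within $\epsilon$ times their sum. We assume no reversibility, aperiodicity, stationarity, or lower bound on the transition probabilities.

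Apart from the factor $\log^2(1/\epsilon)$, this length is minimax optimal. It can be far too short to learn the rows or the Dirichlet form. The proof rests on two structural results. Every family of sets has a small skeleton with nearly the same passage rates, and a random Euler tour of a directed graph makes nearly the same number of passages as the random walk on that graph.

## 1 Introduction

Molecules fold, queues overflow, and texts change topic. Markov chains model such processes one microscopic step at a time, but the questions asked of a fitted model tend to be macroscopic. They concern passages between sets of states, which may take many steps, and the sets are often chosen after the data have been seen.

Consider an irreducible chain over $[k]$, $k\ge2$, with transition matrix $M$ and stationary distribution $\pi$. We observe $X^n=X_1,\dots,X_n$, started from an arbitrary distribution. An *estimator* maps $X^n$ to an irreducible transition matrix $\hat M$.

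Estimators are usually evaluated row by row. Hao, Orlitsky, and Pichapati [12] showed that when all transition probabilities are at least $\delta$ and $n\to\infty$, the worst row has $f$-divergence risk of order $k/(n\delta)$. They asked for extensions to other classes of chains and to general $k$ and $n$.

Row-wise losses face two obstacles there. They require order $k^2$ samples even when all rows are nearly uniform. They also say little about long-run behavior. Adding a small constant drift to the simple random walk on a $k$-cycle barely changes any transition probability, yet it reduces the commute time between opposite states from order $k^2$ to order $k$.

We therefore measure error on the passages themselves. A *coarse-graining* is a triple $\mathcal A=(A_1,A_2,A_3)$ of disjoint subsets of $[k]$, at least two of them nonempty. Their union $U$ need not be $[k]$. For $i\ne j$, the *passage rate*

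$$q_{\mathcal A}(i,j):=\sum_{x\in A_i}\pi_x\Pr\nolimits_x(\text{the next visit to }U\text{ is in }A_j)$$

is the long-run number of direct passages from $A_i$ to $A_j$ per step. Let $q_{\mathcal A}:=\sum_{i\ne j}q_{\mathcal A}(i,j)$. Marking the same quantities for $\hat M$ by hats, define the loss

$$L(M,\hat M):=\max\left\{\max_x\frac{|\hat\pi_x-\pi_x|}{\pi_x},\ \max_{\mathcal A}\max_{i\ne j}\frac{|\hat q_{\mathcal A}(i,j)-q_{\mathcal A}(i,j)|}{q_{\mathcal A}}\right\}.$$

For $\mathcal A=(A,B,\emptyset)$, both nonzero rates equal the *capacity* $\operatorname{cap}(A,B)$. Hence $L\le\epsilon$ gives every capacity to within a factor $1\pm2\epsilon$. This includes the reciprocal of every commute time and the flow across every cut. Capacities are the basic quantities of metastability theory [4, 10], and they are the reaction rates of transition path theory [15].

The third set makes the loss sensitive to the direction of time. It also covers reduced models on any number of sets [18], since the rate from one group of sets to another is a passage rate with the remaining sets merged into $A_3$.

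Let $t_{\rm hit}(M)$ be the largest expected number of steps needed to reach one state from another, and let

$$\mathbb M^k(H):=\{M:t_{\rm hit}(M)\le H\}.$$

Every irreducible chain belongs to one of these classes. The class $\mathbb M^k_\delta$ of [12] is contained in $\mathbb M^k(1/\delta)$. The *minimax estimation risk* of a class $\mathscr M$ is

$$R_n(\mathscr M):=\inf_{\hat M}\ \sup_{M\in\mathscr M}\ \mathbb E\min\{L(M,\hat M),1\},$$

where the supremum also ranges over initial distributions. *Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.*

**Related Work.** Wolfer and Kontorovich [22] and Chan, Ding, and Li [5] bounded the trajectory length needed to learn every row in total variation. Han, Jana, and Wu [11] determined the next-state prediction risk of stationary chains without mixing assumptions, and [23] studies estimation under a Rényi divergence rate. Hsu et al. [13] estimated the spectral gap and the smallest stationary probability of a reversible chain. For reversible chains, Ding, Lee, and Peres [8] showed that visit frequencies reach any fixed relative accuracy within a constant number of cover times.

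The closest results come from graph sparsification. Karger [14] showed that independently sampling the edges of an undirected graph preserves all cuts, which corresponds to two sets with $U=[k]$. Spielman and Srivastava [19] preserved the whole Dirichlet form. That preserves all capacities of a reversible chain, by the Dirichlet principle. Cohen et al. [7] constructed spectral sparsifiers of known directed graphs. To our knowledge, no earlier result preserves all capacities of a non-reversible chain from a trajectory of length close to its hitting time.

We first determine the minimax risk up to one logarithmic factor.

**Theorem 1.** *Let $k\ge4$, $H\ge4k$, and $r:=\sqrt{H\log k/n}\le1/2$. Then*

$$c\,r\le R_n(\mathbb M^k_{1/H})\le R_n(\mathbb M^k(H))\le C\,r\,\log\min\{k,1/r\}.$$

Every chain has $t_{\rm hit}\ge k-1$, so the restriction on $H$ is mild. On $\mathbb M^k_\delta$ with $\delta\le1/(4k)$, a small constant loss takes $\Theta(\log k/\delta)$ samples, whereas the row-wise rate becomes small only beyond $k/\delta$.

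The upper bound is attained by the empirical chain of Section 2.1, which has no tuning parameter. It follows from our main result.

**Theorem 2.** *Let $M\in\mathbb M^k(H)$, $\epsilon\in(0,1/2]$, and $\Lambda:=\log\min\{k,1/\epsilon\}$. If*

$$n\ge\frac{CH\Lambda^2\log k}{\epsilon^2},$$

*then from every initial distribution the empirical chain satisfies*

$$\Pr\big(L(M,\hat M)>\epsilon\big)\le Ce^{-cn\epsilon^2/H}.$$

The hitting time is also the right scale for individual chains.

**Theorem 3.** *Let $M$ be irreducible with $M_{xx}\ge1/2$ for all $x$, and let $\epsilon\in(0,1/10]$. There is a chain $M'$, with entries within a factor $1+5\epsilon$ of those of $M$, for which the following holds. If $n\le t_{\rm hit}(M)/(50\epsilon^2)$ and both chains start from $\pi$, then every estimator has loss above $\epsilon$ with probability at least $1/4$ under one of the two chains.*

Finally, Theorem 2 cannot be obtained by first learning the Dirichlet form. Define the Poincaré constant $\operatorname{gap}(M):=\min_f\langle f,(I-M)f\rangle/\operatorname{Var}_\pi f$, where the inner product is that of $L^2(\pi)$.

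**Theorem 4.** *For $k\ge160$, there are two doubly stochastic chains in $\mathbb M^k(4k)$ whose Poincaré constants differ by a factor greater than $4$, and whose length-$n$ trajectories from a common start are within total variation $40n/k^2$.*

On this class all passage rates are learned to constant accuracy in $O(k\log k)$ steps, while the Dirichlet form needs order $k^2$.

Section 2 defines the estimator and collects basic facts. Section 3 describes the lower-bound constructions, and Section 4 states the three lemmas behind the upper bound. After the conclusions in Section 5, Sections 6 and 7 give the proofs.

## 2 Definitions and Notation

### 2.1 The empirical chain

Let $G$ be the directed multigraph on $[k]$ with one edge $X_t\to X_{t+1}$ for each $t<n$, and one closing edge $X_n\to X_1$. Every vertex has equal in-degree and out-degree, so $G$ is *Eulerian*.

If all states have been visited, the *empirical chain* $\hat M$ is the random walk on $G$, which follows a uniformly random outgoing edge at each step. Its stationary distribution is $\hat\pi_x=d_x/n$, where $d_x$ is the out-degree. If some state is unvisited, let $\hat M$ be any irreducible chain.

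### 2.2 More on coarse-grainings

Let $\tau_A$ be the number of steps needed to reach $A$, and $\tau_A^+$ the first positive such number. Write $|\mathcal A|:=|U|$, and write $\mathcal A'\subset\mathcal A$ if $A_i'\subset A_i$ for all $i$.

Let $h_j(x)$ be the probability that the chain started at $x$ first meets $U$ in $A_j$. Then $h_j=\mathbf 1_{A_j}$ on $U$, and $Mh_j=h_j$ outside $U$. Also,

$$q_{\mathcal A}(i,j)=\sum_{x\in A_i}\pi_x(Mh_j)(x),\qquad q_{\mathcal A}=\sum_{i:A_i\neq\emptyset}\operatorname{cap}(A_i,U\setminus A_i).$$

Primed symbols refer to $\mathcal A'$.

Delete from $X^n$ all states outside $U$, and replace each remaining state by the label of its set. Let $N_{\mathcal A}(i,j)$ count the times that $i$ is directly followed by $j$, and let $N_{\mathcal A}:=\sum_{i\ne j}N_{\mathcal A}(i,j)$. By the ergodic theorem, $N_{\mathcal A}(i,j)/n\to q_{\mathcal A}(i,j)$.

Inserting one label into a word either changes none of these counts, or increases their total by at least one while changing each by at most one. Hence, for $\mathcal A'\subset\mathcal A$,

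$$|N_{\mathcal A}(i,j)-N_{\mathcal A'}(i,j)|\le N_{\mathcal A}-N_{\mathcal A'},\qquad |q_{\mathcal A}(i,j)-q_{\mathcal A'}(i,j)|\le q_{\mathcal A}-q_{\mathcal A'}.\tag{1}$$

In particular, capacity increases with both of its arguments. The commute-time identity [2, Chapter 2] states that

$$\operatorname{cap}(\{x\},\{y\})=\pi_x\Pr\nolimits_x(\tau_y<\tau_x^+)=\frac1{\mathbb E_x\tau_y+\mathbb E_y\tau_x}.\tag{2}$$

Thus on $\mathbb M^k(H)$ every capacity is at least $1/(2H)$, and $q_{\mathcal A}\ge1/H$.

Let $\operatorname{Var}_xf$ be the variance of $f$ under $M(x,\cdot)$. We will use

$$\sum_x\pi_x\operatorname{Var}_xf=\|f\|^2-\|Mf\|^2\le2\langle f,(I-M)f\rangle\tag{3}$$

and

$$\sum_x\pi_x|(I-M)h_j(x)|=\sum_{i:i\ne j}\big(q_{\mathcal A}(i,j)+q_{\mathcal A}(j,i)\big)\le q_{\mathcal A}.\tag{4}$$

## 3 Minimax estimation: lower bound

For Theorem 1 we hide one slightly faster state. Let $M_0$ have all off-diagonal entries equal to $1/H$. For $z\in[k]$, obtain $M_z$ by multiplying the off-diagonal entries in row $z$ and column $z$ by $1+a$, where $a:=r/4$, and adjusting the diagonal. The prior is uniform over $M_1,\dots,M_k$.

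For Theorem 3 we tilt the given chain across its slowest passage. Choose $x,y$ with $\mathbb E_x\tau_y=t_{\rm hit}(M)$, and set

$$g(v):=1+5\epsilon\Pr\nolimits_v(\tau_x<\tau_y),\qquad M'_{uv}:=\frac{M_{uv}\,g(v)}{(Mg)(u)}.$$

For Theorem 4, the first chain stays put or moves one step clockwise on a $k$-cycle, with probability $1/2$ each. The second does the same, except that at each step, with probability $\zeta:=40/k^2$, it instead jumps to a uniform state.

## 4 Minimax estimation: upper bound

There are exponentially many coarse-grainings, and some make only $O(\log k)$ passages during the whole trajectory. A direct union bound therefore fails. We show that slow coarse-grainings have short approximate descriptions.

Call a coarse-graining $\mathcal A'\subset\mathcal A$ an *$\eta$-skeleton* of $\mathcal A$ if $h_i'\ge1-\eta$ on $A_i$ for every $i$.

**Lemma 1.** *Let $M\in\mathbb M^k(H)$.*

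*(a) For each $\eta\in(0,1)$, every $\mathcal A$ has an $\eta$-skeleton with at most $61Hq_{\mathcal A}/\eta$ states. These skeletons can be chosen to increase as $\eta$ decreases.*

*(b) If $\mathcal A'$ is an $\eta$-skeleton of $\mathcal A$, then $\|h_j-h_j'\|_\infty\le\eta$ for all $j$, and $(1-2\eta)q_{\mathcal A}\le q_{\mathcal A'}\le q_{\mathcal A}$.*

For $\eta<1/2$, the *$\eta$-hull* of $\mathcal A'$ consists of the disjoint sets $\{h_i'\ge1-\eta\}$. It has $\mathcal A'$ as an $\eta$-skeleton, and it contains every coarse-graining that does. So $\mathcal A$ lies between a small skeleton and a hull determined by that skeleton.

This takes the place of Karger's cut counting, and it follows the pattern of the container method [3, 17]. The construction adapts the two-pass selection of Chvátal and Lovász [6]. Chaining through skeletons, in the manner of bracketing arguments [16], then controls

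$$\Delta_n:=\max_{\mathcal A}\max_{i\ne j}\frac{|N_{\mathcal A}(i,j)-nq_{\mathcal A}(i,j)|}{nq_{\mathcal A}}.$$

**Lemma 2.** *Under the assumptions of Theorem 2, $\Pr(\Delta_n>\epsilon)\le Ce^{-cn\epsilon^2/H}$.*

It remains to pass from the trajectory to the empirical chain. Given its endpoints and transition counts, a Markov trajectory is uniform among the sequences with those statistics, a fact that underlies Whittle's formula [20]. It is thus a uniform Euler tour of $G$, opened at the closing edge. The next lemma compares this tour with the random walk on $G$.

**Lemma 3.** *Let $G$ be any connected Eulerian multigraph on $[k]$ with $n$ edges, and let $\hat q$ denote the passage rates of its random walk. Let $N^\circ_{\mathcal A}(i,j)$ count the direct passages from $A_i$ to $A_j$ in a uniformly random Euler tour, read cyclically. Then*

$$\big|\mathbb E N^\circ_{\mathcal A}(i,j)-n\hat q_{\mathcal A}(i,j)\big|\le72|\mathcal A|\log k.$$

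The error does not depend on the number of edges. It is negligible for skeletons, and Lemma 1 extends the comparison to all coarse-grainings.

## 5 Conclusions

A trajectory only logarithmically longer than the hitting time determines all passage rates of an arbitrary irreducible chain, and the empirical chain recovers them. For fixed small accuracy, the length $H\log k$ is minimax optimal up to a constant. We do not know whether the factor $\Lambda^2$ in Theorem 2 can be removed. For an individual lazy chain, Theorems 2 and 3 leave a further factor of $\log k$.

## 6 Minimax estimation: proofs of the lower bounds

### 6.1 The lower bound in Theorem 1

Since $H\ge4k$ and $a\le1/8$, every $M_z$ has diagonal entries at least $1/2$. It is symmetric and belongs to $\mathbb M^k_{1/H}$. Start all chains from the uniform distribution.

The chi-squared divergence of a row of $M_z$ from the same row of $M_0$ is at most $2ka^2/H$ for row $z$, and at most $2a^2/H$ for every other row. The KL-divergence between the trajectory laws is therefore at most $4na^2/H=(\log k)/4$. By Fano's inequality and $k\ge4$, every guess of $z$ is wrong with probability at least $1/4$.

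In units of $(k-1)/(kH)$, the capacity between $\{x\}$ and its complement under $M_z$ equals $1+a$ for $x=z$, and is at most $1+a/3$ otherwise. If $L\le a/20$, each of these is estimated to relative error $a/10$, and the largest estimate identifies $z$. Hence the risk is at least $a/80=r/320$. ∎

### 6.2 Proof of Theorem 3

Since $1\le g\le1+5\epsilon$, the entries of $M'$ are as claimed. Outside $\{x,y\}$ we have $Mg=g$, so likelihood ratios telescope along paths whose interiors avoid these two states. Passing from $M$ to $M'$ multiplies $\Pr_x(\tau_y<\tau_x^+)$ by $g(y)/(Mg)(x)$, and multiplies $\Pr_y(\tau_x<\tau_y^+)$ by $g(x)/(Mg)(y)$.

Laziness gives $(Mg)(x)\ge1+5\epsilon/2\ge(Mg)(y)$. By (2),

$$\frac{\pi'_x/\pi'_y}{\pi_x/\pi_y}=\frac{g(x)(Mg)(x)}{g(y)(Mg)(y)}\ge1+5\epsilon>\left(\frac{1+\epsilon}{1-\epsilon}\right)^2.$$

So no estimate has loss at most $\epsilon$ for both chains.

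The second derivative of $-\log$ is at most one on $[1,\infty)$. By (3) and (2), the KL-divergence per step is

$$\sum_u\pi_u\big(\log(Mg)(u)-(M\log g)(u)\big)\le\frac12\sum_u\pi_u\operatorname{Var}_ug\le25\epsilon^2\operatorname{cap}(\{x\},\{y\})\le\frac{25\epsilon^2}{t_{\rm hit}(M)}.$$

By Pinsker's inequality the trajectory laws are within total variation $1/2$. The two failure probabilities thus sum to at least $1/2$. ∎

### 6.3 Proof of Theorem 4

The two chains can be coupled until the first uniform jump, which gives the total variation bound. The first has hitting time at most $2k$. For the second, the same coupling gives $t_{\rm hit}\le2k+2k\zeta\,t_{\rm hit}$, and hence $t_{\rm hit}\le4k$.

The first chain has Poincaré constant $(1-\cos(2\pi/k))/2<10/k^2$. The second has Poincaré constant at least $\zeta=40/k^2$. ∎

## 7 Minimax estimation: proof of the upper bound

### 7.1 Skeleton construction

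*Proof of Lemma 1(a).* Fix a nonempty $A=A_i$ and let $B:=U\setminus A$. For $K\subset A$, let $m_K(x):=\Pr_x(\tau_B<\tau_K)$ be the probability of missing $K$. We first show that

$$\sum_{x\in K}m_{K\setminus\{x\}}(x)\le2H\operatorname{cap}(A,B).\tag{5}$$

For $x\in K$, put $W:=(B\cup K)\setminus\{x\}$. Excursions from $x$ are independent and identically distributed, so

$$\pi_x\Pr\nolimits_x(\tau_B<\tau_K^+)=\operatorname{cap}(\{x\},W)\,m_{K\setminus\{x\}}(x)\ge\frac{m_{K\setminus\{x\}}(x)}{2H}.$$

The left side sums to $\operatorname{cap}(K,B)\le\operatorname{cap}(A,B)$, proving (5).

We enlarge $K$ in rounds. Suppose $m_K\le\gamma$ on $A$, and let $D:=\{x\in A:m_K(x)>8\gamma/9\}$. The chain conditioned on $\tau_B<\tau_K$ and stopped at $B$ is again Markov. In the following selection, "reaches" refers to this conditioned chain.

1. Go through $D$ in any order. Keep a state if it reaches the set of previously kept states with probability less than $1/3$. Call the result $S_1$.
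2. Go through $S_1$ in the reverse order, starting from the empty set and applying the same rule. Call the result $S$.

Every state of $D$ reaches $S_1$ with probability at least $1/3$, and every state of $S_1$ reaches $S$ with probability at least $1/3$. By the strong Markov property, every state of $D$ reaches $S$ with probability at least $1/9$. Hence $m_{K\cup S}\le8\gamma/9$ on all of $A$.

A state $x\in S$ reaches the earlier members of $S$ with probability less than $1/3$, by the first pass. It reaches the later members with probability less than $1/3$, by the second. Thus

$$m_{(K\cup S)\setminus\{x\}}(x)\ge m_K(x)/3\ge8\gamma/27.$$

Applying (5) to $K\cup S$ gives $|S|\le27H\operatorname{cap}(A,B)/(4\gamma)$.

Start with $K=\emptyset$ and $\gamma=1$. Replace $(K,\gamma)$ by $(K\cup S,8\gamma/9)$ until $\gamma\le\eta$, and let $A_i'$ be the final set. The values of $1/\gamma$ used sum to at most $9/\eta$, so $|A_i'|\le61H\operatorname{cap}(A,B)/\eta$.

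Doing this for each $i$ gives $h_i'\ge1-m_{A_i'}\ge1-\eta$ on $A_i$. The sizes sum to at most $61Hq_{\mathcal A}/\eta$. A smaller $\eta$ only adds rounds, so the skeletons are nested. ∎

*Proof of Lemma 1(b).* The function $h_j-h_j'$ is bounded by $\eta$ in absolute value on $U$ and is harmonic outside $U$. The first claim follows from the maximum principle.

Let $M^*$ be the time reversal of $M$, and let $h_j^*$ be the analogue of $h_j$ for $M^*$. The signed measure $\nu(x):=\pi_x(I-M^*)h_j^*(x)$ has total mass zero. It is nonnegative on $A_j$, nonpositive on $U\setminus A_j$, and zero elsewhere. For every $\mathcal A'\subset\mathcal A$,

$$\sum_x\nu(x)h_j'(x)=\langle h_j^*,(I-M)h_j'\rangle=\sum_{i:i\ne j}q_{\mathcal A'}(j,i).$$

Taking $\mathcal A'=\mathcal A$ shows that $\nu(A_j)=\sum_{i:i\ne j}q_{\mathcal A}(j,i)$. For an $\eta$-skeleton, the left side is at least $(1-2\eta)\nu(A_j)$. Summing over $j$ gives the lower bound on $q_{\mathcal A'}$, and (1) gives the upper bound. ∎

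### 7.2 Concentration of the counts

Assume the hypotheses of Theorem 2. Let $N_x$ be the number of visits to $x$ in $X^{n-1}$. Let $E$ be the event that $|N_x-n\pi_x|\le\epsilon n\pi_x$ for all $x$.

**Lemma 4.** $\Pr(E^c)\le Ce^{-cn\epsilon^2/H}$.

*Proof.* Let $T$ be the return time to $x$. For every integer $p\ge1$,

$$T^p\le p!\,\#\{0\le t_1\le\dots\le t_p<T\}.$$

At any time before $T$, the conditional expected remaining time is at most $H+1\le2H$. Summing over $t_p,\dots,t_1$ in turn gives $\mathbb ET^p\le p!(2H)^{p-1}/\pi_x$. Likewise, the first hitting time of $x$ has $p$-th moment at most $p!H^p$.

Note that $1/\pi_x\le2H$ is a small fraction of $\epsilon n$. By Bernstein's inequality, for each $m\le2n\pi_x$ the $m$-th visit to $x$ occurs within $\epsilon n/2$ of time $m/\pi_x$, except with probability $Ce^{-cn\epsilon^2/H}$. Apply this to $m=\lceil(1\pm\epsilon)n\pi_x\rceil$ and sum over $x$. The factor $k$ is absorbed because $n\epsilon^2/H\ge C\log k$. ∎

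Fix $i\ne j$. Let $s_t$ be the label of the last visit to $U$ at or before time $t$, with $s_t:=0$ if there was none. Put $\phi_t:=\mathbf 1_{s_t=i}h_j(X_t)$. Checking the cases $X_{t+1}\in U$ and $X_{t+1}\notin U$ shows that

$$\mathbf 1_{s_t=i,\,s_{t+1}=j}+\phi_{t+1}-\phi_t=\mathbf 1_{s_t=i}\big(h_j(X_{t+1})-h_j(X_t)\big).$$

Write $D_tf:=f(X_{t+1})-(Mf)(X_t)$, and define the martingale sum

$$Z_{\mathcal A}:=\sum_{t<n}\mathbf 1_{s_t=i}D_th_j.$$

Summing the identity over $t$ gives

$$N_{\mathcal A}(i,j)=\sum_{x\in A_i}N_x(Mh_j)(x)+Z_{\mathcal A}+\phi_1-\phi_n.$$

Hence, on $E$,

$$|N_{\mathcal A}(i,j)-nq_{\mathcal A}(i,j)|\le\epsilon nq_{\mathcal A}(i,j)+|Z_{\mathcal A}|+1.\tag{6}$$

We use Freedman's inequality [9] in the following form. If $Z$ is a sum of martingale differences bounded by $b$ in absolute value, and $V$ is the sum of their conditional variances, then

$$\Pr\big(|Z|>\sqrt{2vu}+bu,\ V\le v\big)\le2e^{-u}.$$

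**Lemma 5.** *Let $u\ge1$. For every $\mathcal A$,*

$$\Pr\big(E,\ |Z_{\mathcal A}|>C(\sqrt{nq_{\mathcal A}u}+u)\big)\le Ce^{-u}.\tag{7}$$

*If $\mathcal A'$ is an $\eta$-skeleton of $\mathcal A$, with $0\le\eta\le1$, then*

$$\Pr\big(E,\ |Z_{\mathcal A}-Z_{\mathcal A'}|>C(\sqrt{\eta nq_{\mathcal A}u}+u)\big)\le Ce^{-u}.\tag{8}$$

*Proof.* On $E$, the conditional variances in $Z_{\mathcal A}$ sum to at most $2n\sum_x\pi_x\operatorname{Var}_xh_j\le4nq_{\mathcal A}$, by (3) and (4). This proves (7).

For (8), write

$$Z_{\mathcal A}-Z_{\mathcal A'}=\sum_{t<n}\mathbf 1_{s_t=i}D_t(h_j-h_j')+\sum_{t<n}(\mathbf 1_{s_t=i}-\mathbf 1_{s'_t=i})D_th_j'.$$

By (3), (4), and Lemma 1(b), we have $\sum_x\pi_x\operatorname{Var}_x(h_j-h_j')\le4\eta q_{\mathcal A}$. Freedman's inequality therefore handles the first sum.

For the second, let $a_1<a_2<\cdots$ be the times at which $s_t$ changes, with $s_0=0$. At most $N_{\mathcal A}+1$ of them are at most $n$. Let $b_l$ be the first visit to $U'$ at or after $a_l$, or $a_{l+1}$ if that comes sooner.

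Outside the intervals $[a_l,b_l)$ we have $s_t=s_t'$. Within each interval both labels are constant and $X_t\notin U'$, so $D_th_j'=h_j'(X_{t+1})-h_j'(X_t)$. The second sum thus telescopes to $\sum_l\xi_l$, where

$$\xi_l:=w_l\big(h_j'(X_{b_l\wedge n})-h_j'(X_{a_l\wedge n})\big)$$

and $w_l\in\{-1,0,1\}$ is known at time $a_l$.

By optional stopping, the $\xi_l$ are martingale differences bounded by one. Since $X_{a_l}\in U$, the value $p=h_j'(X_{a_l})$ is within $\eta$ of $0$ or $1$. A $[0,1]$-valued variable with mean $p$ has variance at most $p(1-p)\le\eta$. The conditional variances therefore sum to at most $\eta(N_{\mathcal A}+1)$.

Apply (6) and (7) to all six pairs of labels. On $E$, outside an event of probability $Ce^{-u}$, they give $N_{\mathcal A}+1\le C(nq_{\mathcal A}+u)$. Freedman's inequality with $v=C\eta(nq_{\mathcal A}+u)$ completes the proof. ∎

*Proof of Lemma 2.* Put

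$$\sigma:=n\epsilon^2/H,\qquad u(m):=m\log(8k)+\sigma,\qquad J:=\lceil\log_2(1/\epsilon)\rceil+1.$$

For all $i\ne j$, apply:

- (7) to every $\mathcal A$, with $u=u(|\mathcal A|)$;
- (8) to every pair $\mathcal A'\subset\mathcal A$, with the smallest valid $\eta$ and $u=u(|\mathcal A|)$;
- (8) to every $\mathcal A'$ and its $2^{-J}$-hull, with $\eta=2^{-J}$ and $u=u(|\mathcal A'|)$.

Each family has at most $(6k)^m$ members that use $u(m)$. So $E$ and all the resulting bounds hold together, except with probability $\Pr(E^c)+Ce^{-\sigma}$. We work on this event.

Fix $\mathcal A$ and write $q:=q_{\mathcal A}$. Take nested $2^{-l}$-skeletons $\mathcal A_l$ for $l=1,\dots,J$. Since $Hq\ge1$, their sizes satisfy

$$m_l\le61Hq\min\{k,2^l\}.$$

Let $\mathcal A_{J+1}$ be the $2^{-J}$-hull of $\mathcal A_J$. Then $\mathcal A_J\subset\mathcal A\subset\mathcal A_{J+1}$, and each $\mathcal A_l$ is a $2^{-l}$-skeleton of $\mathcal A_{l+1}$. By Lemma 1(b), all their total rates are at most $2q$, and

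$$q_{\mathcal A_{J+1}}-q_{\mathcal A_J}\le2\epsilon q.\tag{9}$$

For $\mathcal B\in\{\mathcal A_J,\mathcal A_{J+1}\}$, summing along this sequence and using $q\ge1/H$ gives

$$\begin{aligned}\frac{|Z_{\mathcal B}|}{nq}&\le C\sum_{l=1}^J\left(\sqrt{\frac{2^{-l}u(m_l)}{nq}}+\frac{u(m_l)}{nq}\right)\\&\le C\left(\Lambda\sqrt{\frac{H\log k}{n}}+\sqrt{\frac{H\sigma}{n}}+\frac{H\log k}{n\epsilon}+\frac{JH\sigma}{n}\right)\le C\epsilon.\end{aligned}$$

Here we used $\sum_{l\le J}\min\{k2^{-l},1\}^{1/2}\le C\Lambda$.

By (6), every passage count of $\mathcal A_J$ and $\mathcal A_{J+1}$ is within $C\epsilon nq$ of $n$ times its rate. Now (1) and (9) give

$$|N_{\mathcal A}(i,j)-N_{\mathcal A_J}(i,j)|\le N_{\mathcal A_{J+1}}-N_{\mathcal A_J}\le C\epsilon nq,$$

as well as $|q_{\mathcal A}(i,j)-q_{\mathcal A_J}(i,j)|\le2\epsilon q$. Hence $\Delta_n\le C\epsilon$. Rescaling $\epsilon$ changes $\Lambda$ by at most a constant factor and proves the lemma. ∎

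### 7.3 Random Euler tours

Edges are distinguishable, loops are allowed, and isolated vertices outside $U$ are ignored. For a vertex set $W$, let $t_W$ count the spanning forests directed to $W$. We use three classical facts.

- **The BEST theorem** [1]. In a connected Eulerian multigraph, fix a root $o$ and a first edge out of it. Euler tours correspond bijectively to orderings of the outgoing edges at each vertex in which the fixed edge is first at $o$ and the last edges at the other vertices form a spanning tree directed to $o$. The number of tours is thus $t_{\{o\}}\prod_v(d_v-1)!$.
- **The matrix-tree theorem.** The number $t_W$ is the determinant of the out-degree Laplacian with the rows and columns of $W$ removed.
- **Wilson's theorem** [21]. In a uniform spanning forest directed to $W$, the path from $v$ ends at a vertex distributed as the first vertex of $W$ hit by the random walk from $v$.

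For $x\notin W$, put $\kappa(x,W):=d_x\Pr_x(\tau_W<\tau_x^+)$. The matrix-tree theorem and Cramer's rule give

$$\kappa(x,W)=t_W/t_{W\cup\{x\}}.\tag{10}$$

Let $\partial S$ be the set of edges joining $S$ and its complement in either direction.

**Lemma 6.** *In a connected Eulerian multigraph with at most $k$ vertices, there is a set $S\ni x$, disjoint from $W$, with $|\partial S|\le2k^2\kappa(x,W)$. In particular, $\kappa(x,W)\ge k^{-2}$.*

*Proof.* Let $f(v):=\Pr_v(\tau_x<\tau_W)$. Since the graph is Eulerian,

$$\sum_{v\to w}(f(v)-f(w))^2=2\sum_{v\to w}f(v)(f(v)-f(w))=2\kappa(x,W).$$

The values of $f$ leave a gap of length at least $1/k$ in $[0,1]$. Let $S$ consist of the vertices above this gap. The last claim holds because $|\partial S|\ge2$. ∎

A *$U$-decomposition* of a multigraph is a partition of its edges into trails that start and end in $U$ and have no interior vertex in $U$. In the next three lemmas the graph is any multigraph that has a $U$-decomposition, and probabilities refer to a uniformly random one. Conditioned on some of its trails, the remainder is a uniform decomposition of the remaining graph.

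Fix disjoint $A,B\subset U$, and let $Y$ be the number of trails from $A$ to $B$.

**Lemma 7.** *There are $t_U\prod_{v\notin U}(d_v-1)!$ decompositions. If the edge $e$ has its tail in $U$, then the endpoint of the trail beginning with $e$ is distributed as the first vertex of $U$ hit by the random walk from the head of $e$.*

*Proof.* Order the edges with tail in $U$, putting $e$ last, and run the trails in this order. Contract $U$ to a root and apply the BEST theorem. This gives the count, and it shows that the last exits from the vertices outside $U$ form a uniform forest directed to $U$.

The last exit from any interior vertex of the last trail belongs to that trail. So the forest path from the head of $e$ ends where the trail does. Wilson's theorem completes the proof. ∎

**Lemma 8.** *Let $\omega$ be the trail beginning with a given edge whose tail is in $U$, or ending with a given edge whose head is in $U$. For either sign,*

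$$\mathbb E\exp\big(\pm(\mathbb E[Y\mid\omega]-\mathbb EY)/8\big)\le e^{1/16}.$$

*Proof.* The second case follows from the first by reversing all edges and exchanging $A$ and $B$.

In the first case, reveal $\omega$ one edge at a time, merging the revealed part into a single edge $e$. The conditional law is always uniform over decompositions of the current graph. Let $Y_t$ be the conditional expectation of $Y$, and let $p_t$ be the conditional probability that $\omega$ ends in $B$. We claim that

$$Y_{t+1}-Y_t=\theta_t(p_{t+1}-p_t),\qquad|\theta_t|\le1,\tag{11}$$

where $\theta_t$ is determined before the next edge is revealed.

Let $v\notin U$ be the current head of $e$. Given a set $F$ of edges with tails in $U$, start one random walker at the head of each, and stop the walkers at $U$. Let $y_F$ be the expected number that end in $B$. For $z\notin U$, let $a_F(z)$ be their expected total number of visits to $z$, divided by $d_z$.

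The quantity $a_F(z)$ is nonnegative and additive in $F$. It equals one when $F$ contains all edges with tails in $U$, because in-degrees equal out-degrees outside $U$. Consequently,

$$|\mathbf 1_{e\in F}-a_F(v)|\le1-a_{\{e\}}(v).\tag{12}$$

For any $f$ that equals $\mathbf 1_B$ on $U$, telescoping along the walks gives

$$y_F=\sum_{e'\in F}f(\operatorname{head}e')+\sum_{z\to z',\ z\notin U}a_F(z)\big(f(z')-f(z)\big).$$

Suppose the next edge is $v\to w$. The new graph lacks this edge, and $e$ now points to $w$. Take $f$ to be the probability of ending in $B$ in the new graph, with $f(v)$ arbitrary if $v$ has become isolated. By harmonicity, the second sum reduces to $a_F(v)(f(w)-f(v))$. The new value of $y_F$ is the first sum with the head of $e$ moved to $w$. So $y_F$ changes by

$$\big(\mathbf 1_{e\in F}-a_F(v)\big)\big(f(w)-f(v)\big).$$

By Lemma 7, $Y_t=y_F$ when $F$ consists of the edges with tails in $A$, and $p_t=y_{\{e\}}$. Taking the ratio of the two coefficients and using (12) proves (11). If both coefficients vanish, take $\theta_t=0$.

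Now set $u_t:=(\pm\theta_t-p_t)(p_{t+1}-p_t)/8$. These are martingale differences, so $\mathbb E\prod_t(1+u_t)=1$. Also, $|u_t|\le|p_{t+1}-p_t|/4\le1/4$. Using $\log(1+u)\ge u-u^2$,

$$\sum_t\log(1+u_t)\ge\pm\frac{\mathbb E[Y\mid\omega]-\mathbb EY}{8}-\frac1{16}\sum_t(p_{t+1}^2-p_t^2).$$

The last sum is at most one, which proves the lemma. ∎

**Lemma 9.** *Suppose the graph has at most $k$ vertices and $|U|\ge2$. Let $\Omega$ be the set of trails through $m$ given edges. For either sign,*

$$\mathbb E\exp\big(\pm(\mathbb E[Y\mid\Omega]-\mathbb EY)/8\big)\le(4k^4)^m.$$

*Proof.* By revealing and deleting trails successively, it suffices to treat one edge $e$ and the trail $\omega$ through it.

Subdivide $e$ by a new vertex $z$, and consider uniform $(U\cup\{z\})$-decompositions. Let $Y^+$ be their number of trails from $A$ to $B$, and let $y^+$ be its mean. The original decompositions correspond exactly to those in which the trail from $z$ does not end at $z$. By Lemma 7, and Lemma 6 applied with $U$ contracted, this event has probability at least $k^{-2}$. On it, $0\le Y-Y^+\le1$.

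Reveal the trail out of $z$ and then the trail into $z$, applying Lemma 8 to each. Conditioning on the above event gives, under the original law,

$$\mathbb E\exp\big(\pm(\mathbb E[Y\mid\omega]-y^+)/8\big)\le k^2e^{1/8}e^{2/16}\le2k^2.$$

Jensen's inequality then gives $\exp(|\mathbb EY-y^+|/8)\le2k^2$. Multiplying the two bounds proves the claim. ∎

*Proof of Lemma 3.* Write $U=\{x_0,\dots,x_m\}$, $A=A_i$, and $B=A_j$. Let $\mathbb E_U$ refer to a uniform $U$-decomposition $\mathcal D$ of $G$. By Lemma 7,

$$\mathbb E_UY=n\hat q_{\mathcal A}(i,j).$$

Cutting an Euler tour at its visits to $U$ gives a decomposition with $Y=N^\circ_{\mathcal A}(i,j)$. Regard the trails of $\mathcal D$ as edges of a multigraph on $U$, and let $T(\mathcal D)$ count its spanning trees directed to $x_0$. By the BEST theorem, exactly $T(\mathcal D)\prod_{x\in U}(d_x-1)!$ tours give $\mathcal D$. A uniform tour thus induces the uniform law weighted by $T$.

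Comparing the numbers of tours and decompositions, and using (10),

$$\mathbb E_UT=\frac{t_{\{x_0\}}}{t_U}=\prod_{l=1}^m\kappa(x_l,\{x_0,\dots,x_{l-1}\}).$$

Let $S_l$ be the set that Lemma 6 provides for the $l$-th factor. Then

$$\prod_{l=1}^m|\partial S_l|\le(2k^2)^m\,\mathbb E_UT.\tag{13}$$

We claim that every tree of trails $\mathcal T$ is the set of trails through some edges $e_1\in\partial S_1,\dots,e_m\in\partial S_m$. Consider the $m\times m$ matrix with entries

$$\mathbf 1_{S_l}(\text{start of }\omega)-\mathbf 1_{S_l}(\text{end of }\omega),\qquad l\le m,\ \omega\in\mathcal T.$$

It is the product of the unitriangular matrix $(\mathbf 1_{S_l}(x_{l'}))_{1\le l,l'\le m}$ and the incidence matrix of $\mathcal T$ with row $x_0$ removed. Both are invertible, so some term of its determinant is nonzero. That term matches each $l$ to a distinct trail crossing $\partial S_l$, proving the claim.

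Let $y(\mathcal T):=\mathbb E_U[Y\mid\mathcal T\subset\mathcal D]$. Choose a uniformly random pair consisting of a decomposition and one of its trees. The decomposition then has the law induced by a tour, and given the tree it is uniform among the decompositions containing that tree. Hence $\mathbb EN^\circ_{\mathcal A}(i,j)$ is the mean of $y(\mathcal T)$. By Jensen's inequality,

$$e^{\pm(\mathbb EN^\circ_{\mathcal A}(i,j)-\mathbb E_UY)/8}\le\frac1{\mathbb E_UT}\,\mathbb E_U\sum_{\mathcal T\subset\mathcal D}e^{\pm(y(\mathcal T)-\mathbb E_UY)/8}.$$

By the claim, the inner sum is at most the sum of $e^{\pm(y(\Omega)-\mathbb E_UY)/8}$ over all tuples $(e_1,\dots,e_m)$, where $\Omega$ is the set of trails through the tuple. For a fixed tuple, $y(\Omega)=\mathbb E_U[Y\mid\Omega]$. Lemma 9 and (13) therefore bound the right side by $(8k^6)^m\le k^{9m}$. Taking logarithms proves the lemma. ∎

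### 7.4 Analysis

*Proof of Theorem 2.* It suffices to prove the bound for the event $L>11\epsilon$ when $\epsilon\le1/100$, and then rescale $\epsilon$.

We first extend Lemma 2 to large deviations. The lemma applies at every accuracy $u\in[\epsilon,1/2]$. Passage counts increase with time, so $\Delta_{mn}\le1/2$ implies $\Delta_n\le2m$ for every integer $m\ge1$. Together these facts give

$$\Pr(\Delta_n>u)\le Ce^{-cn\epsilon u/H}\qquad\text{for all }u\ge\epsilon.$$

Integrating, $\mathbb E(\Delta_n-\epsilon)_+\le C\epsilon e^{-cn\epsilon^2/H}$.

Let $\mathcal G$ record the endpoints and transition counts of $X^n$. By Markov's inequality and Lemma 4, except with probability $Ce^{-cn\epsilon^2/H}$, the event $E$ holds and $\mathbb E[\Delta_n\mid\mathcal G]\le2\epsilon$. Assume both. Then all states are visited, and $|\hat\pi_x-\pi_x|\le2\epsilon\pi_x$ for every $x$.

Given $\mathcal G$, the closed trajectory is a uniform Euler tour of $G$. Closing it changes each passage count by at most one. Lemma 3 thus gives, simultaneously for all $\mathcal A$ and $i\ne j$,

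$$|\hat q_{\mathcal A}(i,j)-q_{\mathcal A}(i,j)|\le2\epsilon q_{\mathcal A}+\frac{73|\mathcal A|\log k}{n}.\tag{14}$$

Apply (14) to two singletons. Their empirical capacity is at least half of the true one, so (2) shows that $\hat M\in\mathbb M^k(4H)$. Lemma 1 therefore applies to both chains.

Given $\mathcal A$, let $\mathcal A'$ be the componentwise union of an $\epsilon$-skeleton for $M$ and an $\epsilon$-skeleton for $\hat M$. Then

$$|\mathcal A'|\le\frac{61H(q_{\mathcal A}+4\hat q_{\mathcal A})}{\epsilon},\qquad q_{\mathcal A}-q_{\mathcal A'}\le2\epsilon q_{\mathcal A},\qquad\hat q_{\mathcal A}-\hat q_{\mathcal A'}\le2\epsilon\hat q_{\mathcal A}.$$

Apply (14) to $\mathcal A'$, and (1) to both chains. Since $n\ge CH\log k/\epsilon^2$,

$$|\hat q_{\mathcal A}(i,j)-q_{\mathcal A}(i,j)|\le5\epsilon q_{\mathcal A}+3\epsilon\hat q_{\mathcal A}.$$

Summing over the six pairs of labels gives $\hat q_{\mathcal A}\le2q_{\mathcal A}$. The right side is therefore at most $11\epsilon q_{\mathcal A}$, and $L(M,\hat M)\le11\epsilon$. ∎

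*Proof of the upper bound in Theorem 1.* Let $\epsilon_0:=Cr\log\min\{k,1/r\}$ with $C$ large. If $\epsilon_0>1/2$, the bound is immediate because the risk is at most one. Otherwise, every $\epsilon\in[\epsilon_0,1/2]$ satisfies the hypothesis of Theorem 2. Integrating its tail bound gives

$$\mathbb E\min\{L,1\}\le\epsilon_0+C\sqrt{H/n}\le C\epsilon_0.\qquad∎$$
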